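\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\tv}{\mathrm{TV}}
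\newcommand{\eff}{\mathrm{eff}}
\newcommand{\lam}{\mathrm{lam}}

\title{Efficient estimation and data fusion under arbitrary restrictions on smooth outcome mean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the local asymptotic minimax risk of a smooth estimand when the outcome mean function lies in a known class $\cm$ and the distribution is otherwise unrestricted. \citet{li} described the tangent space of this model when $\cm$ has a linear tangent space, which yields a lower bound for regular estimators. Here $\cm$ may be any subset of a H\"older ball with smoothness above half the dimension. Our bound applies to all estimators and is attained. It is the sum of a variance that $\cm$ does not affect and the minimax risk of a linear functional in a Gaussian experiment indexed by $\cm$. The reason is that the sample can be converted into this Gaussian experiment, in total variation and at an arbitrarily small relative cost in sample size, even though the noise distribution is unknown and may vary measurably with the covariates. The smoothness threshold cannot be lowered. In data fusion the bound can fall on either side of the classical one. Knowing that one of several external sources is valid yields a gain that no regular estimator achieves. Knowing that either the risk difference or the risk ratio is transportable can yield only about $52\%$ of the gain indicated by the tangent space.
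\end{abstract}

\section{Introduction}

Let $W_1,\ldots,W_N$ be independent copies of $W=(R,Y)$, where $Y$ is real and $R$ takes values in a standard Borel space. A distribution $P$ has \emph{outcome mean function}
\[
m_P(r)=\e_P[Y\mid R=r],
\]
and $\cp_\cm$ denotes the set of all $P$ for which $m_P$ belongs to a known class $\cm$. We ask how much this knowledge is worth for estimating a real parameter $\tau(P)$.

The question arises when a randomized trial is combined with observational data. \citet{li} observed that many assumptions linking such datasets define a model $\cp_\cm$. His main theorem computes its tangent space, provided that $\cm$ has a linear tangent space at the truth. This gives the least variance of a regular asymptotically linear (RAL) estimator, which his one-step estimators reach under further conditions.

An analyst who is unsure which link holds is led to classes with several branches. Where branches cross, the linearity hypothesis fails and regularity becomes a costly requirement. Where branches touch, the hypothesis holds, but the resulting bound need not be reachable uniformly near the truth. In both cases a linear approximation to $\cm$ discards information that matters at first order.

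We give an efficiency theorem that does not approximate $\cm$. It needs a condition on the size of $\cm$ and none on its shape. Section~\ref{sec:bounds} states this result, Theorem~\ref{thm:main}, together with the comparison of experiments behind it, Theorem~\ref{thm:convert}. Section~\ref{sec:construct} builds the estimator. Its main ingredient is a randomization that turns unknown noise into Gaussian noise in dimension $N^\rho$ for any $\rho<1$. Section~\ref{sec:specific} treats two data fusion problems, and Section~\ref{sec:discussion} compares the results with earlier work.

\subsection{Examples}\label{sec:examples}

In the examples $R=(S,Z,X)$. Here $S$ labels finitely many sources, with $S=1$ for the trial, $Z$ is a binary treatment, and $X\in[0,1]^d$. In every arm $(s,z)$ that occurs, $X$ has a density bounded above and away from zero. We write $m_{sz}(x)=m(s,z,x)$. Let $\cb$ consist of the functions whose arms lie in a fixed H\"older ball of order $\beta>d/2$.

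\begin{example}[A single link]\label{ex:single}
Let $\cm=\{\Lambda\circ\theta:\theta\in\Theta\}$, where $\Theta\subseteq\cb$ is convex and $\Lambda$ is smooth with $\Lambda'>0$. With $\Lambda$ the identity, this covers smooth versions of the models for mean-exchangeable controls and linear confounding bias in \citet{li}. With $\Lambda$ logistic, it covers his model for outcome-mediated selection bias.
\end{example}

\begin{example}[Unknown valid source]\label{ex:source}
Sources $s=2,\ldots,K+1$ supply external controls, and at least one of them has the same control mean as the trial:
\[
\cm=\{m\in\cb: m_{s0}\equiv m_{10}\text{ for some }s\ge2\}.
\]
\end{example}

\begin{example}[Unknown effect scale]\label{ex:scale}
An observational study $(s=0)$ shares either its conditional risk difference or its conditional risk ratio with the trial:
\[
\cm=\{m\in\cb: m_{11}-m_{10}\equiv m_{01}-m_{00}\ \text{ or }\ m_{11}m_{00}\equiv m_{10}m_{01}\}.
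\]
\end{example}

\section{Semiparametric efficiency bounds}\label{sec:bounds}

Fix $P^*\in\cp_\cm$, with outcome mean function $m^*$ and conditional variance $V^*$, and put $\varepsilon=Y-m^*(R)$. Unmarked expectations of functions of $W$ are under $P^*$. We equip the space $\ch_R$ of square integrable functions of $R$ with the \emph{weighted} inner product
\[
\langle f_1,f_2\rangle=\e[f_1(R)f_2(R)/V^*(R)]
\]
and its norm $\|\cdot\|$. Let $\varphi_0$ be the influence function at $P^*$ of an initial estimator $\hat\tau_0$, and decompose it as
\begin{equation}\label{eq:decomp}
\varphi_0=\varphi_1+\frac{g(R)}{V^*(R)}\,\varepsilon,\qquad g(r)=\e[\varphi_0\varepsilon\mid R=r].
\end{equation}
Then $\e[\varphi_1\varepsilon\mid R]=0$, so the initial variance is $V_0=\e[\varphi_1^2]+\|g\|^2$.

We recall the known result for comparison; our proofs do not use it. Let $\cs_\cm$ be the closure of the set of derivatives at $m^*$ of parametric families in $\cm$.

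\begin{theorem}[Theorem 2 of \citealp{li}]\label{thm:li}
Suppose that $Y$ has a moment generating function near zero, that $V^*$ is bounded, and that $\e[\varepsilon^2 1\{|\varepsilon|\le A\}\mid R]$ is bounded away from zero for some $A$. If $\cs_\cm$ is a linear space, then the orthogonal complement of the tangent space of $\cp_\cm$ is
\[
\{h(R)\varepsilon:\ h\in\ch_R,\ \e[h(R)f(R)]=0\text{ for all }f\in\cs_\cm\}.
\]
\end{theorem}

Projecting $\varphi_0$ shows that the resulting bound for RAL estimators is
\begin{equation}\label{eq:veff}
V_\eff=\e[\varphi_1^2]+\|g_{\cs_\cm}\|^2,
\end{equation}
where $g_\cs$ denotes the $\langle\cdot,\cdot\rangle$-projection of $g$ onto a closed subspace $\cs$.

We study the best risk of any estimator over small neighborhoods that do not shrink with $N$. With $\cp_\cm(\delta)=\{P\in\cp_\cm:\|dP/dP^*-1\|_\infty\le\delta\}$, this is
\[
V_\lam=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\ \inf_{\hat\tau}\sup_{P\in\cp_\cm(\delta)}N\,\e_P[(\hat\tau-\tau(P))^2].
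\]
Estimators may be randomized; by Jensen's inequality this does not change the infimum. The following quantity will replace the projection in \eqref{eq:veff}.

\begin{definition}\label{def:gauss}
For $f\in\ch_R$, let $\QQ_f$ be the law of the Gaussian process $(\YY(h))_{h\in\ch_R}$ with mean $\langle h,f\rangle$ and covariance $\langle h_1,h_2\rangle$. For $\ck\subseteq\ch_R$ put
\[
\risk(\ck)=\inf_T\sup_{f\in\ck}\e_{\QQ_f}[(T(\YY)-\langle g,f\rangle)^2].
\]
With $\cf_\delta=\{m-m^*:m\in\cm,\ \|m-m^*\|_\infty\le\delta\}$, the \emph{Gaussian risk} of $\cm$ at $P^*$ is
\[
\Gamma_\cm=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\risk(\sqrt n\,\cf_\delta).
\]
\end{definition}

The estimator $\YY(g)$ shows that $\risk(\ck)\le\|g\|^2$ for every $\ck$. We make three assumptions. Under a distribution $P$ we write $\GN\psi=N^{-1/2}\sum_i\{\psi(W_i)-\e_P\psi\}$.

\begin{assumption}[Moments]\label{as:mom}
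$V^*$ is bounded away from zero, and $\e[|\varepsilon|^p\mid R]$ is bounded for each $p\ge1$.
\end{assumption}

\begin{assumption}[Size]\label{as:size}
There are $\gamma>1/2$ and $C<\infty$ with the following property. For each large $k$ there are a space $\cv_k\subseteq\ch_R$ of dimension at most $k$ and a linear map $\Pi_k:\ch_R\to\cv_k$ of norm at most $C$ such that
\[
\|h\|_\infty\le C\sqrt k\,\|h\|\quad(h\in\cv_k),\qquad
\|f-\Pi_kf\|_\infty\le Ck^{-\gamma}\quad(f\in\cm-m^*).
\]
\end{assumption}

\begin{assumption}[Initial estimator]\label{as:init}
The function $\varphi_0$ has mean zero and finite variance, and
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{P\in\cp_\cm(\delta)}\e_P\bigl[\{\sqrt N(\hat\tau_0-\tau(P))-\GN\varphi_0\}^2\bigr]=0.
\]
\end{assumption}

In the setting of Section~\ref{sec:examples}, every subset of a H\"older ball satisfies Assumption~\ref{as:size} with $\gamma=\beta/d$. One takes piecewise polynomials on a regular grid in each arm, with $\Pi_k$ the projection for Lebesgue measure. Assumption~\ref{as:init} holds exactly for sample means, and Remark~\ref{rem:ate} verifies it for average treatment effects. No continuity is asked of $V^*$, the propensity scores, or the conditional law of $\varepsilon$, which may be discrete.

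\begin{theorem}\label{thm:main}
For every class $\cm$ for which Assumptions~\ref{as:mom}--\ref{as:init} hold,
\begin{equation}\label{eq:main}
V_\lam=\e[\varphi_1^2]+\Gamma_\cm.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

An efficiency calculation thus has two steps: split the initial influence function as in \eqref{eq:decomp}, and solve a Gaussian problem. The noise distribution enters the Gaussian experiment only through $V^*$. For a class too large for Assumption~\ref{as:size}, applying \eqref{eq:main} to subclasses still gives lower bounds.

\subsection{The Gaussian experiment}

Theorem~\ref{thm:main} rests on a statement that involves no estimand. Suppose $\xi$ is a bounded function with
\begin{equation}\label{eq:xi}
\e[\xi\mid R]=0,\qquad\e[\xi\varepsilon\mid R]=1.
\end{equation}
Let $P_0$ have outcome mean function $m^*$ and a density $p_0$ with respect to $P^*$ that is uniformly close to one. For uniformly small $f$, define $P_0^f$ by the density $p_0+\e[p_0\mid R]f(R)\xi$. It has the same covariate law as $P_0$, and its outcome mean function is $m^*+f$. We write $\|\cdot\|_\tv$ for the $L^1$ distance between measures.

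\begin{theorem}\label{thm:convert}
Suppose Assumptions~\ref{as:mom} and~\ref{as:size} hold. For every $\eta\in(0,1)$ there are $\delta>0$ and a bounded $\xi$ satisfying \eqref{eq:xi} such that:
\begin{enumerate}
\item[(a)] There are Markov kernels $K_N$ with
\[
\sup_{P\in\cp_\cm(\delta)}\bigl\|K_NP^{\otimes N}-\QQ_{\sqrt{(1-\eta)N}\,(m_P-m^*)}\bigr\|_\tv\to0.
\]
\item[(b)] For each $P_0\in\cp_{\{m^*\}}(\delta)$ there are Markov kernels $K_{N,P_0}$ with
\[
\sup_{P_0}\sup_{f\in\cf_\delta}\bigl\|K_{N,P_0}\QQ_{\sqrt{(1+\eta)N}\,f}-(P_0^f)^{\otimes N}\bigr\|_\tv\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:convert}.\end{proof}

By (a), any test, confidence set or estimator concerning $m$ in the Gaussian experiment can be run on the actual data, with the same asymptotic risk for bounded losses. One kernel serves all noise distributions in the neighborhood. By (b), the model contains a submodel indexed by all of $\cf_\delta$ in which nothing better is possible, apart from a factor close to one in the sample size.

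\subsection{Additional insights}

For a single link, the tangent space gives the right answer.

\begin{corollary}\label{cor:single}
In Example~\ref{ex:single}, write $m^*=\Lambda\circ\theta^*$ and let $\cs$ be the closure of $\Lambda'(\theta^*)\,\mathrm{span}(\Theta-\Theta)$. Under Assumptions~\ref{as:mom} and~\ref{as:init}, $V_\lam=\e[\varphi_1^2]+\|g_\cs\|^2$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

In particular, the bound for $\tau(P)=\e_P\varphi_0$ vanishes exactly when $\varphi_0=h(R)\varepsilon$ with $\e[hf]=0$ for all $f\in\cs$. This recovers the formula of Theorem~\ref{thm:li} for these classes.

Theorem~\ref{thm:li} has no size condition, because it does not assert that its bound is attained. For an equality such as \eqref{eq:main} one is needed.

\begin{proposition}\label{prop:sharp}
For every $\gamma\in(0,1/2)$, Theorem~\ref{thm:main} becomes false if that exponent is allowed in Assumption~\ref{as:size}.
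\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\section{Constructing estimators}\label{sec:construct}

To make the approximation bias negligible we must fit $k\gg N^{1/(2\gamma)}$ coefficients, which is nearly $N$ when $\gamma$ is close to $1/2$. A Gaussian minimax rule for an arbitrary class may depend on these coefficients in an arbitrary way, so we need their joint law to be Gaussian in total variation. In such dimensions, small errors in the variance or skewness of individual coefficients can accumulate. We cancel these errors without estimating them.

Define polynomials $H_j$ by
\[
\exp(za-z^2b/2)=\sum_{j\ge0}H_j(a,b)z^j,\qquad\text{so that}\qquad H_j(ya,y^2b)=y^jH_j(a,b).
\]
Formally, the pair $(a,b)$ represents a normal law with mean $a$ and variance $-b$.

\begin{lemma}\label{lem:pair}
For every integer $J\ge3$ and $\eta>0$ there is a bounded random pair $(\alpha,\omega)$ with $\omega\ge0$, $\e\omega\le1+\eta/4$ and
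\begin{equation}\label{eq:match}
\e H_1(\alpha,\omega)=1,\qquad \e H_j(\alpha,\omega)=0\quad(2\le j\le J).
\end{equation}
There is also a bounded pair $(\alpha',\omega')$ satisfying \eqref{eq:match} in which $\omega'$ is a positive constant.
\end{lemma}
\begin{proof}
The polynomials $H_1(\cdot,1),\ldots,H_J(\cdot,1)$ are linearly independent and have mean zero under $\cn(0,1)$. Every nonzero combination of them therefore takes both signs. So the origin is interior to the convex hull of the curve $x\mapsto(H_j(x,1))_{j=1}^J$, and every small vector equals $(\e H_j(U,1))_{j=1}^J$ for some finitely supported $U$.

Let $M$ be large and $p=M^{-5/2}$. Take $(\alpha,\omega)=(1,1)$ with probability $1-p$, and $(\alpha,\omega)=(MU,M^2)$ otherwise. Since $H_1(1,1)=1$ and $H_2(1,1)=0$, condition \eqref{eq:match} reads
\[
\e H_1(U,1)=\frac1M,\quad\e H_2(U,1)=0,\quad\e H_j(U,1)=-\frac{(1-p)H_j(1,1)}{pM^j}\quad(3\le j\le J).
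\]
The right sides tend to zero as $M\to\infty$, so $U$ exists for large $M$. Moreover $\e\omega\le1+M^{-1/2}$. For the second pair take $(MU',M^2)$, where $\e H_1(U',1)=1/M$ and the other means vanish.
\end{proof}

If $y$ is independent of $(\alpha,\omega)$, the first $J$ moments $\e H_j(y\alpha,y^2\omega)$ depend on the law of $y$ only through $\e y$. The negative variances can be subtracted from one common Gaussian vector. Given data $y_1,\ldots,y_N$ and vectors $u_i\in\real^k$, we draw independent copies $(\alpha_i,\omega_i)$ and then draw
\begin{equation}\label{eq:kernel}
\Xi\sim\cn\Bigl(\sum_iy_i\alpha_iu_i,\ \Sigma\Bigr),\qquad\Sigma=I-\sum_iy_i^2\omega_iu_iu_i^\top,
\end{equation}
provided that $\Sigma\succeq(\eta/4)I$. Otherwise we set $\Xi=0$. Because $\e\omega$ is close to one, almost no precision is lost. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm.

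\begin{lemma}\label{lem:convert}
Fix $J\ge3$ and $\eta\in(0,1)$. Let $y_1,\ldots,y_N$ be independent, with
\[
|y_i|\,|u_i|\le\epsilon,\qquad\sum_i\e[y_i^2]\,u_iu_i^\top\preceq(1-\eta)I.
\]
The following hold with a constant $C$ depending only on $J$ and $\eta$.
\begin{enumerate}
\item[(a)] Put $\mu_i=\e y_i$ and $A=\sum_i\mu_i^2u_iu_i^\top$. The law of $\Xi$ is within total variation distance $C(\|A\|_F+Nk\epsilon^{J+1})$ of $\cn(\sum_i\mu_iu_i,I)$.
\item[(b)] Suppose that $y_i$ is a mean-zero function of a real variable with law $F_i$. There is a Markov kernel that maps $\cn(\vartheta,I)$ to within $CNk\epsilon^{J+1}$ of $\bigotimes_i\{1+(u_i^\top\vartheta)y_i\}F_i$, simultaneously for all $\vartheta$ with $\max_i\|(u_i^\top\vartheta)y_i\|_\infty\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemma}.\end{proof}

In our application $\epsilon$ is a negative power of $N$, so a large fixed $J$ makes $Nk\epsilon^{J+1}$ vanish. The term $\|A\|_F$ vanishes once a pilot estimate of $m$ is subtracted from the outcomes. The kernel $K_N$ of Theorem~\ref{thm:convert}(a) applies \eqref{eq:kernel} to these residuals, with the weights $u_i$ of a weighted least squares fit.

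Let $\hat\YY$ be the output of $K_N$, let $n=(1-\eta)N$, and let $T$ be nearly minimax in Definition~\ref{def:gauss}. Write $[x]_c$ for $x$ truncated to $[-c,c]$. Our estimator is
\begin{equation}\label{eq:estimator}
\hat\tau=\hat\tau_0+\bigl[\,T(\hat\YY)/\sqrt n-\hat L\,\bigr]_{c/\sqrt N},
\end{equation}
where $\hat L$ is the linear estimate of $\langle g,m-m^*\rangle$ in Lemma~\ref{lem:linear}. The correction exchanges a linear estimate of this functional for one that uses $\cm$. Its local risk comes arbitrarily close to \eqref{eq:main} for small $\eta$, large $c$ and small $\delta$.

\section{Some specific efficiency bounds}\label{sec:specific}

We first consider crossing branches, which Theorem~\ref{thm:li} excludes.

\begin{corollary}\label{cor:union}
Suppose Assumptions~\ref{as:mom}--\ref{as:init} hold.
\begin{enumerate}
\item[(a)] If $\cm$ is star-shaped about $m^*$, then $\Gamma_\cm=\risk\bigl(\bigcup_{t>0}t(\cm-m^*)\bigr)$.
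\item[(b)] If $\cm-m^*$ lies in a union of closed subspaces $\cs_1,\ldots,\cs_K$, and $V_j=\e[\varphi_1^2]+\|g_{\cs_j}\|^2$, then
\[
V_\lam\le V_0-0.46\,K^{-2}\min_{1\le j\le K}(V_0-V_j).
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

In Example~\ref{ex:source}, suppose that $K\ge2$, that $m^*$ is interior to $\cb$, and that all sources happen to be valid. The branches then span a dense subspace of $\ch_R$, so every RAL estimator has variance $V_0$. Yet $V_\lam<V_0$ whenever each source would help if it were known to be valid.

Touching branches have the opposite effect. In Example~\ref{ex:scale}, suppose all four arms of $m^*$ equal one function $\pi$, which is bounded away from zero and interior to the H\"older ball. Put $\lambda(f)=f_{11}-f_{10}-f_{01}+f_{00}$. For small $f=m-m^*$ the two branches are
\begin{equation}\label{eq:branches}
\lambda(f)=0\qquad\text{and}\qquad\lambda(f)=\frac{(f_{10}-f_{00})(f_{01}-f_{00})}{\pi+f_{00}}.
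\end{equation}
Hence $\cs_\cm=\{f:\lambda(f)=0\}$ is linear, and the classical bound is \eqref{eq:veff}.

\begin{corollary}\label{cor:scale}
In this setting, under Assumptions~\ref{as:mom} and~\ref{as:init},
\[
V_\lam=V_\eff+\kappa\,(V_0-V_\eff),\qquad
\kappa=\sup_{t>0}\ t^2e^{-t^2/2}\int_\real\frac{e^{-x^2/2}}{\sqrt{2\pi}\,\cosh(tx)}\,dx .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Clearly $0<\kappa<1$, and numerically $\kappa\approx0.48$. Uncertainty about the scale therefore costs the same fraction of the gain for every estimand. The loss occurs at nearby distributions where the branches are of order $N^{-1/2}$ apart. The tangent space at $P^*$ does not record them.

\section{Discussion}\label{sec:discussion}

The closest work is \citet{li}, from whom we take the model and the plan of correcting an initial estimator. His theorem belongs to a line of tangent space calculations for conditional moment restrictions \citep{chamberlain,aichen}. Recent versions for data fusion include \citet{graham}, \citet{chenxie} and \citet{xu}; the last treats shared conditional functionals other than means. These bounds concern regular estimators. \citet{hw} prove attainment results for linear functionals using convex Donsker classes, and \citet{vdv} gives lower bounds for nonlinear tangent cones. Corollary~\ref{cor:scale} shows that even the tangent cone does not determine $V_\lam$. Theorem~\ref{thm:main} makes the Gaussian theory of linear functionals over nonconvex sets, such as \citet{cailow}, applicable to $\cp_\cm$ with no loss of constants.

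Theorem~\ref{thm:convert} is related to the asymptotic equivalence of regression and white noise \citep{brownlow,reiss}, where the threshold $d/2$ is familiar. \citet{grama} allow a known exponential family, and \citet{carter} allows Gaussian noise of unknown variance. Those results lose no sample size, but they specify the form of the noise. \citet{andrews} derive a Gaussian limit experiment for moment models along contiguous alternatives. We know of no earlier conversion that holds for an unknown, covariate-dependent noise law on neighborhoods of fixed size.

Several tools are borrowed. Centering at a pilot estimate follows \citet{nussbaum}. The conditions \eqref{eq:match} imitate the product $\prod_j(1+\mathrm{i}ty_j)$ of \citet{mcleish}, whose expectation depends only on means. The general strategy of realizing a signed kernel approximately by a Markov kernel appears in \citet{lou}. We also use Lindeberg's replacement method, the information argument of \citet{hodges}, limited translation in the manner of \citet{efron}, and, for Proposition~\ref{prop:sharp}, mixtures of the type in \citet{robins}.

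Our results have limits. Assumption~\ref{as:mom} bounds conditional moments, whereas Theorem~\ref{thm:li} assumes an unconditional moment generating function. The case $\gamma=1/2$ is not covered. As the definition of $V_\lam$ permits, the estimator \eqref{eq:estimator} uses the center of the neighborhood, and we have not constructed one estimator that is optimal at all centers. Finally, the rule $T$ may be hard to compute for a complicated class.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}. Let $G$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $B$, and let $t\in[0,1]$. If $\e G\preceq\mu I$, then $G\preceq(1+t)\mu I$ except with probability $ke^{-t^2\mu/(3B)}$. If $\e G\succeq\mu I$, then $G\succeq(1-t)\mu I$ except with the same probability.

\begin{lemma}\label{lem:swap}
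Let $\eta\in(0,1)$ and $u_i\in\real^k$. Let $(a_i,b_i)$, $i\le N$, be independent pairs with $|a_i||u_i|\le\epsilon$, $b_i\ge0$ and $b_i|u_i|^2\le\epsilon^2$. Define the subprobability measure
\[
\mathsf M=\e\Bigl[1\{\Sigma\succeq(\eta/4)I\}\ \cn\Bigl(\sum_ia_iu_i,\Sigma\Bigr)\Bigr],\qquad\Sigma=I-\sum_ib_iu_iu_i^\top.
\]
Define $\mathsf M'$ from a second such array $(a_i',b_i')$. If $\sum_i\max(\e b_i,\e b_i')u_iu_i^\top\preceq(1-\eta/2)I$, then
\[
\|\mathsf M-\mathsf M'\|_\tv\le C\Bigl\{Nk\epsilon^{J+1}+\sum_{i=1}^N\sum_{j=1}^J|u_i|^j\,\bigl|\e H_j(a_i,b_i)-\e H_j(a_i',b_i')\bigr|\Bigr\},
\]
where $C$ depends only on $J$ and $\eta$.
\end{lemma}
\begin{proof}
We may assume $\epsilon^2\le\eta/8$, as otherwise the bound is trivial. Replace the pairs one at a time. At step $i$, condition on all other pairs, and let $\Sigma_{-i}$ be the covariance with term $i$ omitted. By matrix Chernoff, $\Sigma_{-i}\succeq(3\eta/8)I$ except with probability $ke^{-c/\epsilon^2}\le Ck\epsilon^{J+1}$. On this event the indicator equals one for both versions of pair $i$.

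Put $\sigma=|\Sigma_{-i}^{-1/2}u_i|\le C|u_i|$. After an affine change of variables that does not involve pair $i$, a value $(a,b)$ of that pair yields the product of $\cn(a\sigma,1-b\sigma^2)$ and a standard normal law on $\real^{k-1}$. Here $|a|\sigma\le1$ and $b\sigma^2\le1/3$.

Let $q_t$ be the density of $\cn(ta\sigma,1-t^2b\sigma^2)$ for $t\in[0,1]$. Fourier transformation shows that its $j$th Taylor coefficient at $t=0$ is $H_j(a,b)(-\sigma)^jq_0^{(j)}$. Also $\partial_tq_t=-a\sigma q_t'-tb\sigma^2q_t''$. By iteration, $\partial_t^{J+1}q_t$ is a finite sum, with bounded coefficients, of terms $(a\sigma)^l(b\sigma^2)^{l'}q_t^{(l+2l')}$ with $l+2l'\ge J+1$. Its $L^1$ norm is therefore at most $C\epsilon^{J+1}$, and
\[
\Bigl\|q_1-\sum_{j=0}^JH_j(a,b)(-\sigma)^jq_0^{(j)}\Bigr\|_{L^1}\le C\epsilon^{J+1}.
\]
Average over each version of pair $i$, subtract, and sum over $i$.
\end{proof}

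The following notation is used from Appendix~\ref{app:convert} on. Fix $\rho\in(1/(2\gamma),1)$ and set
\[
k=\lceil N^\rho\rceil,\qquad k_0=\lceil N^{\rho/2}\rceil,\qquad n_0=\lceil N/\log N\rceil.
\]
Let $\phi$ be the column vector of an orthonormal basis of $\cv_k$. Assumption~\ref{as:size} gives $|\phi(r)|^2\le Ck$. For $f\in\cm-m^*$ write $\Pi_kf=\theta^\top\phi$. Uniformly in $f$,
\begin{equation}\label{eq:bias}
\sqrt N\,\|f-\theta^\top\phi\|_\infty\le C\sqrt N k^{-\gamma}\to0.
\end{equation}
Abbreviate $\phi_i=\phi(R_i)$ and $V_i^*=V^*(R_i)$. For a fixed index set $\mathcal I$ of size at least $n_0$, let $G_{\mathcal I}=\sum_{i\in\mathcal I}\phi_i\phi_i^\top/V_i^*$. By matrix Chernoff,
\begin{equation}\label{eq:gram}
(1-2\delta)I\preceq G_{\mathcal I}/|\mathcal I|\preceq(1+2\delta)I
\end{equation}
except with probability smaller than every power of $1/N$, uniformly over $P\in\cp_\cm(\delta)$. For such $P$ we also have $\|m_P-m^*\|_\infty\le C\delta$.

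Finally, $\|\QQ_f-\QQ_{f'}\|_\tv\le\|f-f'\|$. Rotating an observation from $\QQ_{\sqrt nf}$ together with one from $\QQ_0$ splits it into independent observations from $\QQ_{\sqrt{n_0}f}$ and $\QQ_{\sqrt{n-n_0}f}$.

\subsection{Proof of Lemma~\ref{lem:convert}}\label{app:lemma}

Put $(a_i,b_i)=(y_i\alpha_i,y_i^2\omega_i)$, so that $\sum_i\e[b_i]u_iu_i^\top\preceq(1-3\eta/4)I$. We may assume that the asserted bounds are smaller than a suitable constant. Lemma~\ref{lem:swap} will be applied with a constant multiple of $\epsilon$.

\emph{Part (a).} Take $(a_i',b_i')=(\mu_i\alpha_i',\mu_i^2\omega')$ with independent copies $\alpha_i'$ of $\alpha'$. By \eqref{eq:match} and homogeneity, both arrays have $\e H_1=\mu_i$ and $\e H_j=0$ for $2\le j\le J$. Since $\|A\|_F$ is small, $\omega'A\preceq(\eta/4)I$. Lemma~\ref{lem:swap} gives $\|\mathsf M-\mathsf M'\|_\tv\le CNk\epsilon^{J+1}$. As $\mathsf M'$ is a probability measure, this also bounds the probability of the default value $\Xi=0$.

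Write $\bar\mu=\sum_i\mu_iu_i$, $\Sigma'=I-\omega'A$ and $\zeta_i=\alpha_i'-1$. The $\zeta_i$ are independent, bounded and centered, and $\mathsf M'$ is the mixture of $\cn(\bar\mu+\sum_i\zeta_i\mu_iu_i,\Sigma')$ over $\zeta$. With $\tilde\zeta$ an independent copy of $\zeta$,
\[
1+\chi^2\bigl(\mathsf M',\cn(\bar\mu,\Sigma')\bigr)=\e\exp(\zeta^\top B\tilde\zeta),\qquad B_{ij}=\mu_i\mu_ju_i^\top(\Sigma')^{-1}u_j.
\]
Here $\|B\|_F=\|(\Sigma')^{-1/2}A(\Sigma')^{-1/2}\|_F\le2\|A\|_F$. By Hoeffding's lemma, the expectation can only increase if $\zeta$ and then $\tilde\zeta$ are replaced by a suitable constant times standard normal vectors. It is thus at most $\det(I-CB^2)^{-1/2}\le1+C\|A\|_F^2$. Pinsker's inequality gives $\|\cn(\bar\mu,\Sigma')-\cn(\bar\mu,I)\|_\tv\le C\|A\|_F$. This proves (a).

\emph{Part (b).} Let $Y_i\sim F_i$ be independent, with $y_i=y_i(Y_i)$. Let $\mathsf J$ be the joint law of $(Y_i,\alpha_i,\omega_i)_{i\le N}$ and $\Xi$, restricted to $\{\Sigma\succeq(\eta/4)I\}$. Our kernel is the conditional law of $(Y_i)_{i\le N}$ given $\Xi$ under $\mathsf J$.

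Fix $\vartheta$, and now put $\mu_i=u_i^\top\vartheta$ and $c_i(z)=\e\exp(za_i-z^2b_i/2)$. By \eqref{eq:match} and $\e y_i=0$,
\begin{equation}\label{eq:ci}
c_i(\mu_i+z)=1+O(\epsilon^{J+1})\qquad\text{for complex }z\text{ with }|z|\le|u_i|.
\end{equation}
Define
\[
d\mathsf J_\vartheta=\frac{\exp(\vartheta^\top\Xi-|\vartheta|^2/2)}{\prod_ic_i(\mu_i)}\,d\mathsf J .
\]
The factor depends only on $\Xi$. Hence our kernel maps the $\Xi$-marginal of $\mathsf J_\vartheta$ exactly to its $Y$-marginal, and it suffices to approximate these two marginals.

Completing the square describes $\mathsf J_\vartheta$ as follows. The triples $(Y_i,\alpha_i,\omega_i)$ are drawn independently from their laws tilted by $\exp(\mu_ia_i-\mu_i^2b_i/2)/c_i(\mu_i)$, and the result is restricted to $\{\Sigma\succeq(\eta/4)I\}$. Given the triples,
\[
\Xi-\vartheta\sim\cn\Bigl(\sum_i(a_i-\mu_ib_i)u_i,\ \Sigma\Bigr).
\]
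Write $\tilde\e$ for the tilted expectation. Then $\tilde\e b_i\le(1+C\epsilon)\e b_i$, and
\[
\tilde\e\exp\{z(a_i-\mu_ib_i)-z^2b_i/2\}=c_i(\mu_i+z)/c_i(\mu_i).
\]
By \eqref{eq:ci} and Cauchy's estimates, $|u_i|^j|\tilde\e H_j(a_i-\mu_ib_i,b_i)|\le C\epsilon^{J+1}$ for $j\ge1$. Apply Lemma~\ref{lem:swap} with the second array equal to zero. The $\Xi$-marginal is then within $CNk\epsilon^{J+1}$ of $\cn(\vartheta,I)$. In particular, the restriction removes at most this much mass. Without the restriction the $Y_i$ are independent, and by \eqref{eq:match} and \eqref{eq:ci} their densities with respect to $F_i$ are $1+\mu_iy_i+O(\epsilon^{J+1})$. Summing these errors over $i$ proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:convert}}\label{app:convert}

Put $\nu=(1-\rho)/4$ and choose $J$ with $(J+1)\nu>2$. Then $Nk\epsilon^{J+1}\to0$ whenever $\epsilon=O(N^{-\nu})$. All estimates below are uniform over the distributions in the statement.

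\emph{Part (a).} Let $f=m_P-m^*$, with $\delta$ small enough that $|f|\le1$. Regress $\varepsilon_i$ on $\phi_i$ with weights $1/V_i^*$, using the first $n_0$ observations. Call the fitted function $\tilde f$, and put $\hat f=[\Pi_{k_0}\tilde f]_1$.

Condition on pilot covariates satisfying \eqref{eq:gram}. The conditional mean of $\tilde f$ is within $Ck^{-\gamma}$ of $f$ in $\ch_R$. For each $r$, the functional $h\mapsto\Pi_{k_0}h(r)$ has norm at most $C\sqrt{k_0}$. So the random part of $\Pi_{k_0}\tilde f(r)$ is a combination of independent centered errors, whose squared coefficients sum to at most $Ck_0/n_0$. The errors have bounded fourth moments. Therefore, conditionally,
\begin{equation}\label{eq:pilot}
\e_P[(\hat f(r)-f(r))^4]\le C\{(k_0/n_0)^2+k_0^2k^{-4\gamma}+k_0^{-4\gamma}\}=o(1/N).
\end{equation}

Let $\mathcal I$ index the remaining observations, and let $n=(1-\eta)N$. For $i\in\mathcal I$ define
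\[
y_i=[\varepsilon_i]_{N^\nu}-\hat f(R_i),\qquad u_i=\sqrt n\,G_{\mathcal I}^{-1}\phi_i/V_i^*.
\]
Then $\sum_iu_i\phi_i^\top=\sqrt nI$ and $\sum_iV_i^*u_iu_i^\top=nG_{\mathcal I}^{-1}$. Condition on the pilot observations and on all covariates, and let $\mu_i$ be the mean of $y_i$. By Assumption~\ref{as:mom}, $\mu_i=(f-\hat f)(R_i)+O(1/N)$. By \eqref{eq:gram} and \eqref{eq:pilot}, with probability tending to one,
\[
\sum_i\mu_i^4=o(1),\qquad |u_i|\le C\sqrt{k/N},\qquad|y_i||u_i|\le CN^{-\nu}.
\]
The variance of $y_i$ is at most $V_i^*(1+\delta)/(1-\delta)$. For small $\delta$ it follows that $\sum_i\e[y_i^2]u_iu_i^\top\preceq(1-\eta/2)I$. Moreover
\[
\|A\|_F^2=\sum_{i,j}\mu_i^2\mu_j^2(u_i^\top u_j)^2\le\sum_i\mu_i^4\,u_i^\top\Bigl(\sum_ju_ju_j^\top\Bigr)u_i=o(1).
\]
Apply Lemma~\ref{lem:convert}(a) with $\eta/2$, and add $\sum_i\hat f(R_i)u_i$ to its output. The law of the result is within $o(1)$ of $\cn(\sqrt n\theta+\sum_ie_iu_i,I)$, where $\max_i|e_i|=o(N^{-1/2})$ by \eqref{eq:bias}. Also $|\sum_ie_iu_i|^2\le C\sum_ie_i^2=o(1)$.

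Use this vector as $\hat\YY(\phi)$, and generate independent centered noise on $\cv_k^\perp$. The law obtained is within $o(1)$ of $\QQ_{\sqrt n\theta^\top\phi}$. By \eqref{eq:bias} it is within $o(1)$ of $\QQ_{\sqrt nf}$.

\emph{Part (b).} For a large constant $M$ take
\[
\xi=\frac{[\varepsilon]_M-\e[[\varepsilon]_M\mid R]}{\e[\varepsilon[\varepsilon]_M\mid R]}.
\]
The denominator is at least $V^*-C/M^2$. So $\xi$ is bounded, satisfies \eqref{eq:xi}, and has $\e[\xi^2\mid R]\le(1+\eta/4)/V^*$.

Let $n=(1+\eta)N$ and $n_1=n-n_0$. Replacing $f$ by $\theta^\top\phi$ changes both $\QQ_{\sqrt nf}$ and $(P_0^f)^{\otimes N}$ by $o(1)$. This follows from \eqref{eq:bias}, using Hellinger distance for the product measure. Split the Gaussian observation to obtain independent vectors $\hat\theta\sim\cn(\theta,I/n_0)$ and $\tilde\theta\sim\cn(\theta,I/n_1)$. Draw $R_1,\ldots,R_N$ from the covariate law of $P_0$.

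Condition on these covariates and on $\hat\theta$. Then $\sqrt{n_1}(\tilde\theta-\hat\theta)\sim\cn(\vartheta,I)$, where $\vartheta=\sqrt{n_1}(\theta-\hat\theta)$. Put $u_i=\phi_i/\sqrt{n_1}$. With probability tending to one, \eqref{eq:gram} holds and, by a Gaussian union bound,
\[
\max_i|u_i^\top\vartheta|\le\sqrt{k/n_0}\,\log N=o(N^{-\nu}).
\]
Let $F_i$ have density
\[
d_i=p_0/\e[p_0\mid R]+(\hat\theta^\top\phi_i)\,\xi
\]
with respect to the $P^*$-law of $Y$ given $R=R_i$. On the event above, $|d_i-1|\le C\delta$. Put $y_i=\xi/d_i$. It is bounded and has mean zero under $F_i$. For small $\delta$ and large $N$,
\[
\sum_i\e_{F_i}[y_i^2]u_iu_i^\top\preceq(1+C\delta)(1+\eta/4)\frac N{n_1}I\preceq(1-\eta/4)I.
\]
The density of $\{1+(u_i^\top\vartheta)y_i\}F_i$ is $p_0/\e[p_0\mid R]+(\theta^\top\phi_i)\xi$. This is the required conditional density, and it does not involve $\hat\theta$. Lemma~\ref{lem:convert}(b), with $\eta/4$, completes the proof.

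In both parts the kernel is defined arbitrarily wherever the construction is undefined. The kernel in (b) is given by ratios of integrals, so it is measurable in any parameter on which $p_0$ depends measurably.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $f=m_P-m^*$. For a fixed square integrable $\psi$, the variables $(\GN\psi)^2$ are uniformly integrable over $N$ and $P\in\cp_\cm(1/2)$. To see this, split $\psi$ into a bounded part and a part with small second moment.

\begin{lemma}\label{lem:linear}
For small $\delta$ there is a statistic $\hat L$ such that $B=\sqrt N(\hat L-\langle g,f\rangle)$ satisfies
\[
\sup_{P\in\cp_\cm(\delta)}\e_P[\{B-\GN(g\varepsilon/V^*)\}^2]\le C\delta^2+o(1).
\]
\end{lemma}
\begin{proof}
Let $G$ be the Gram matrix of the whole sample. If \eqref{eq:gram} fails, put $\hat L=0$; this event contributes $o(1)$. Otherwise put $\hat L=N^{-1}\sum_iw_i\varepsilon_i$, with the balancing weights
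\[
w_i=\frac{g(R_i)+N\Delta^\top G^{-1}\phi_i}{V_i^*},\qquad\Delta=\langle g,\phi\rangle-\frac1N\sum_i\frac{g(R_i)\phi_i}{V_i^*}.
\]
Bessel's inequality gives $|\e_P\Delta|\le\delta\|g\|$, and $|\phi|^2\le Ck$ then gives $\e_P|\Delta|^2\le C(\delta^2+k/N)$. By \eqref{eq:gram}, $N^{-1}\sum_i\{w_i-g(R_i)/V_i^*\}^2\le C|\Delta|^2$. Now
\begin{align*}
B-\GN(g\varepsilon/V^*)={}&\frac1{\sqrt N}\sum_i\Bigl(w_i-\frac{g(R_i)}{V_i^*}\Bigr)(\varepsilon_i-f(R_i))-\GN(gf/V^*)\\
&+\sqrt N\Bigl\{\frac1N\sum_iw_if(R_i)-\langle g,f\rangle\Bigr\}.
\end{align*}
The first two terms have second moment at most $C\delta^2+o(1)$. Since $N^{-1}\sum_iw_i\phi_i=\langle g,\phi\rangle$, we may replace $f$ by $f-\theta^\top\phi$ in the last term. It then tends to zero in mean square by \eqref{eq:bias}.
\end{proof}

\begin{remark}\label{rem:ate}
In the setting of Section~\ref{sec:examples}, let $a(r;f)=\iota(s)\{f_{11}(x)-f_{10}(x)\}$ for an indicator $\iota$, and let $\tau(P)=\e_Pa(R;m_P)$. Define $g$ by $\langle g,f\rangle=\e\,a(R;f)$. In the definition of $\Delta$, replace $\langle g,\phi\rangle$ by $N^{-1}\sum_ia(R_i;\phi)$. The bound on $\e_P|\Delta|^2$ is unchanged. The same proof then shows that $\hat\tau_0=N^{-1}\sum_i\{a(R_i;m^*)+w_i\varepsilon_i\}$ satisfies Assumption~\ref{as:init}, with $\varphi_0=a(R;m^*)-\tau(P^*)+g\varepsilon/V^*$. Dividing by the sample mean of $\iota(S)$, kept away from zero, covers the average treatment effect in any one source.
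\end{remark}

\emph{Reduction.} Adding $N^{-1}\sum_i\varphi_0(W_i)-\hat\tau_0$ to an estimator of $\tau(P)$ gives an estimator of $\e_P\varphi_0$, and this operation is invertible. By Assumption~\ref{as:init} the two problems have the same $V_\lam$. We may thus assume that $\tau(P)=\e_P\varphi_0$ and that $\hat\tau_0$ is the sample mean. Also $\risk(\sqrt n\cf_\delta)/n$ is nonincreasing in $n$. So the upper limit in Definition~\ref{def:gauss} may be taken along $n=(1\pm\eta)N$.

Fix $\eta\in(0,1/2)$. Below, $C$ does not depend on $\eta$. Statements hold for $\delta$ small enough given the earlier choices, and then for $N$ large enough. Choose a bounded $\psi$ with
\[
\e\psi=0,\qquad\e[\psi\varepsilon\mid R]=0,\qquad\e[(\psi-\varphi_1)^2]\le\eta^2.
\]
For example, take $\psi_0-\xi\,\e[\psi_0\varepsilon\mid R]-\e\psi_0$ for a bounded $\psi_0$ close to $\varphi_1$. For any estimator $\hat\tau$ put
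\[
D=\sqrt N(\hat\tau-\hat\tau_0+\hat L-\langle g,f\rangle).
\]
Then $\sqrt N(\hat\tau-\tau(P))=D+\GN\varphi_0-B$. By Lemma~\ref{lem:linear}, uniformly over $\cp_\cm(\delta)$,
\begin{equation}\label{eq:split}
\bigl\|\sqrt N(\hat\tau-\tau(P))-D-\GN\psi\bigr\|_{L^2(P)}\le C\eta,\qquad
\bigl|\e_P(\GN\psi)^2-\e\varphi_1^2\bigr|\le C\eta.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:clip}
(b+[x-b]_c)^2\le\min(x^2,4c^2)+4b^2\,1\{|b|>c\}.
\end{equation}

\emph{Upper bound.} Let $n=(1-\eta)N$, and let $T$ have maximal risk at most $\risk(\sqrt n\cf_{C\delta})+\eta$ over $\sqrt n\cf_{C\delta}$. Use the estimator \eqref{eq:estimator}. With $D_0=\sqrt N\{T(\hat\YY)/\sqrt n-\langle g,f\rangle\}$ we have $D=B+[D_0-B]_c$. For large $c$, Lemma~\ref{lem:linear} and uniform integrability give $\e_P[B^21\{|B|>c\}]\le\eta$. Theorem~\ref{thm:convert}(a) and \eqref{eq:clip} then yield
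\begin{equation}\label{eq:D}
\e_PD^2\le\risk(\sqrt n\cf_{C\delta})+C\eta.
\end{equation}

It remains to bound $\e_P[D\,\GN\psi]$. We have $D=[D_0]_c$ unless $|B|$ or $|D_0|$ exceeds $c/2$, which has probability at most $C/c^2+o(1)$. Both $D$ and $[D_0]_c$ have second moment at most $C$, and $\GN\psi$ has bounded fourth moment. For large $c$, H\"older's inequality gives $|\e_P[(D-[D_0]_c)\GN\psi]|\le\eta$.

Next let $\psi_P$ be the function
\[
\psi-\xi\,\frac{\e_P[\psi(Y-m_P(R))\mid R]}{\e_P[\xi(Y-m_P(R))\mid R]},
\]
centered under $P$. As $\delta\to0$ the numerator tends to zero and the denominator to one, uniformly. So $\|\psi_P-\psi\|_\infty\le\eta$. For $t\in(0,1]$, the law $P_t=(1+t\psi_P/\sqrt N)P$ lies in $\cp_\cm(2\delta)$ and has the same outcome mean function as $P$. By Theorem~\ref{thm:convert}(a), the means of $[D_0]_c$ under $P_t$ and $P$ differ by $o(1)$. The likelihood ratio $\ell_t=dP_t^{\otimes N}/dP^{\otimes N}$ satisfies
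\[
\e_P[(\ell_t-1-t\GN\psi_P)^2]=(1+t^2\e_P\psi_P^2/N)^N-1-t^2\e_P\psi_P^2\le Ct^4.
\]
Hence $|\e_P[[D_0]_c\GN\psi_P]|\le o(1)/t+Ct$. Taking $t=\eta$ gives $|\e_P[D\,\GN\psi]|\le C\eta$. Together with \eqref{eq:split} and \eqref{eq:D}, this proves $V_\lam\le\e\varphi_1^2+\Gamma_\cm+C\eta$.

\emph{Lower bound.} Let $\hat\tau$ have maximal normalized risk $v_N$ over $\cp_\cm(\delta)$. By comparison with the sample mean we may assume $v_N\le C$. Then \eqref{eq:split} gives $\e_PD^2\le C$.

For $|t|\le1/\eta$, now let $P_t=(1+t\psi/\sqrt N)P^*$, which has outcome mean function $m^*$. For $f\in\cf_{\delta'}$ with $\delta'$ small, the law $P_t^f$ belongs to $\cp_\cm(\delta)$. Its density is
\[
1+f\xi+t(\psi+\e[\psi\mid R]f\xi)/\sqrt N.
\]
Write $\e_t$ for expectation under $(P_t^f)^{\otimes N}$. For small $\delta'$, the score in $t$ of the whole sample is within $\eta$ of $\GN\psi$ in $L^2$. The variable $D$ does not involve $t$, and $\e_tD$ is a polynomial in $t$. Hence
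\[
\Bigl|\frac d{dt}\e_tD-\e_t[D\,\GN\psi]\Bigr|\le C\eta.
\]
Since $|\e_tD|\le C$, the average of this derivative over $|t|\le1/\eta$ is at most $C\eta$ in absolute value. Using \eqref{eq:split} and averaging over $t$, we obtain
\begin{equation}\label{eq:avg}
\frac\eta2\int_{-1/\eta}^{1/\eta}\e_tD^2\,dt\le v_N-\e\varphi_1^2+C\eta\qquad\text{for all }f\in\cf_{\delta'}.
\end{equation}

Now observe $\YY\sim\QQ_{\sqrt nf}$ with $n=(1+\eta)N$. Draw $t$ uniformly from $[-1/\eta,1/\eta]$, generate a sample with $K_{N,P_t}$, and compute $\hat\tau-\hat\tau_0+\hat L$ from it. Project this number onto the interval with center $\YY(g)/\sqrt n$ and radius $c/\sqrt N$. The result estimates $\langle g,f\rangle$. For large $c$, Theorem~\ref{thm:convert}(b), \eqref{eq:clip} and \eqref{eq:avg} give
\[
\frac Nn\,\risk(\sqrt n\cf_{\delta'})\le v_N-\e\varphi_1^2+C\eta+o(1).
\]
Thus $V_\lam\ge\e\varphi_1^2+\Gamma_\cm-C\eta$. Letting $\eta\downarrow0$ in both bounds completes the proof.\qed

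\subsection{Proofs of the corollaries}\label{app:cor}

By Theorem~\ref{thm:main} we may work in the Gaussian experiment. We need three facts.

First, $\risk(\ck)$ is the supremum of $\risk$ over finite subsets of $\ck$. Indeed, let $v$ exceed this supremum and fix $f_0\in\ck$. For each $f\in\ck$, the estimators in $L^2(\QQ_{f_0})$ with risk at most $v$ at $f$ form a convex set. It is closed by Fatou's lemma, since the laws are equivalent, and it is bounded when $f=f_0$. These sets have the finite intersection property, so weak compactness gives a common point.

Second, call a finite set $\ck$ a \emph{pattern} if, for all $\delta,\eta>0$ and all large $n$, some translate of $\ck$ has each of its points within $\eta$ of $\sqrt n\cf_\delta$. Limits of patterns of a given size are patterns. The function $\risk$ is translation invariant. It is also continuous in the points of a finite set, because estimators may then be taken bounded. With the first fact, this gives $\Gamma_\cm\ge\risk(\ck)$ for every set $\ck$ whose finite subsets are all patterns.

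Third, split an observation from $\QQ_{\sqrt nf}$ into parts $\YY_0,\YY_1$ of sizes $n_0$ and $n_1=n-n_0$, defining $k,k_0,n_0$ with $n$ in place of $N$. The calculation for \eqref{eq:pilot} applies to $\tilde f=\phi^\top\YY_0(\phi)/\sqrt{n_0}$. Replace the resulting estimate by an almost closest point, in $L^4(P^*)$, of a countable dense subset of $\cf_\delta$. This gives $\hat f\in\cf_\delta$, independent of $\YY_1$, with
\begin{equation}\label{eq:gpilot}
\sup_{f\in\cf_\delta}n\,\e\|\hat f-f\|_4^4\to0.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
For $\theta_0,\theta_1\in\Theta$ let $\bar\theta=(1-\delta')\theta^*+\delta'(\theta_0+\theta_1)/2$. For fixed $t$ and large $n$, the function $\bar\theta+t(\theta_1-\theta_0)/\sqrt n$ lies in $\Theta$. Expand $\Lambda$, let $n\to\infty$, and then let $\delta'\downarrow0$. This shows that finite subsets of the line spanned by $\Lambda'(\theta^*)(\theta_1-\theta_0)$ are patterns. The union of these lines is dense in $\cs$, so $\Gamma_\cm\ge\risk(\real g_\cs)=\|g_\cs\|^2$.

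Conversely, write $m^*+\hat f=\Lambda\circ\hat\theta$. Let $\hat g$ be the projection of $g$ onto $\hat\cs=\{\Lambda'(\hat\theta)/\Lambda'(\theta^*)\}\cs$. The multiplier is uniformly $1+O(\delta)$, so $\|\hat g\|\le\|g_\cs\|+C\delta$. By Taylor's theorem, $f-\hat f$ is within $C\|f-\hat f\|_4^2$ of $\hat\cs$. Estimate $\sqrt{n_1}\langle g,f\rangle$ by
\[
\YY_1(\hat g)+\sqrt{n_1}\langle g-\hat g,\hat f\rangle.
\]
Its conditional variance is $\|\hat g\|^2$, and its conditional bias is at most $C\sqrt n\|f-\hat f\|_4^2$. Now use \eqref{eq:gpilot} and $n_1/n\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
In (a), the sets $\sqrt n\cf_\delta$ increase to the stated cone, so the first fact applies.

For (b), let $\sigma_j^2=V_0-V_j=\|g-g_{\cs_j}\|^2$. We may assume that every $\sigma_j$ is positive. Put $h_j=(g-g_{\cs_j})/\sigma_j$, so that $\langle g,h_j\rangle=\sigma_j$. For $t>0$, Gaussian integration by parts bounds the risk of $\YY(g)-t\sum_j[\YY(h_j)]_1$ by
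\[
\|g\|^2-2t\sum_j\sigma_j\Pr(|\YY(h_j)|\le1)+t^2K^2.
\]
If $f\in\cs_j$, then $\YY(h_j)$ is standard normal and the $j$th probability exceeds $0.68$. Take $t=0.68K^{-2}\min_j\sigma_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Write $\cs=\cs_\cm$ and $g_\perp=g-g_\cs$, so that $V_0-V_\eff=\|g_\perp\|^2$. The expression maximized in the definition of $\kappa$ is the Bayes risk for a normal mean with unit variance and the uniform prior on $\{-t,t\}$.

For the lower bound take smooth $h_0\in\cs$ and smooth $h\in\ch_R$. Define $f^n$ by
\[
f^n_{00}=0,\qquad f^n_{10}=\delta'\pi,\qquad f^n_{01}=\frac{\lambda(h)}{\delta'\sqrt n},\qquad\lambda(f^n)=0.
\]
For fixed $t$, the point $f^n+th_0/\sqrt n$ lies on the first branch in \eqref{eq:branches}. At $f^n+(th_0+h)/\sqrt n$, the two sides of the second equation are $\lambda(h)/\sqrt n$ and $\{\lambda(h)+O(\delta')+o(1)\}/\sqrt n$. Changing the arm $(1,1)$ by their difference puts this point on the second branch. For small $\delta'$ and large $n$, all these functions have small H\"older norm and so belong to $\cf_\delta$.

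Hence finite subsets of $\real h_0+\{0,h\}$ are patterns. By density we may take $h_0=g_\cs$ and let $h$ be any multiple of $g_\perp$. Independent priors on these two orthogonal coordinates give $\Gamma_\cm\ge\|g_\cs\|^2+\kappa\|g_\perp\|^2$.

The upper bound is immediate if $g_\perp=0$, so rescale to $\|g_\perp\|=1$. Since $f-sz\lambda(f)\in\cs$, equation \eqref{eq:branches} shows that $\langle g_\perp,f\rangle\in\{0,q(f)\}$ for $f\in\cf_\delta$, where
\[
q(f)=\Bigl\langle g_\perp,\ sz\,\frac{(f_{10}-f_{00})(f_{01}-f_{00})}{\pi+f_{00}}\Bigr\rangle.
\]
Taylor's theorem gives $q(f)=q(\hat f)+\langle\dot q,f-\hat f\rangle+O(\|f-\hat f\|_4^2)$, where $\dot q$ depends only on $\hat f$ and $\|\dot q\|\le C\delta$. Put
\[
Q=\sqrt{n_1}\,q(f),\qquad\hat Q=\YY_1(\dot q)+\sqrt{n_1}\{q(\hat f)-\langle\dot q,\hat f\rangle\}.
\]
By \eqref{eq:gpilot}, $\e(\hat Q-Q)^2\le C\delta^2+o(1)$.

The Bayes rule for the uniform prior on $\{0,Q\}$ is $d(x,Q)=Q/\{1+\exp(Q^2/2-Qx)\}$. By symmetry its risk is the same at both points, and it is at most $\kappa$. As $\YY_1(g_\cs)$ and $\YY_1(g_\perp)$ are independent, $\YY_1(g_\cs)+d(\YY_1(g_\perp),Q)$ estimates $\sqrt{n_1}\langle g,f\rangle$ with risk at most $\|g_\cs\|^2+\kappa$.

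It remains to replace $Q$ by $\hat Q$. Let $\zeta\sim\cn(0,1)$ be the noise in $\YY_1(g_\perp)$. Since $d(x,Q)=Q-d(Q-x,Q)$, the error of $d(\YY_1(g_\perp),\hat Q)$ on the two branches is
\[
d(\zeta,\hat Q)\qquad\text{and}\qquad(\hat Q-Q)-d(\hat Q-Q-\zeta,\hat Q),
\]
respectively. We have $|d(x,Q)|\le4|x|+C$. Also $d$ is uniformly continuous on each strip $|x|\le M$, because it tends to zero there as $|Q|\to\infty$. So these errors approach their values at $\hat Q=Q$ in mean square as $\e(\hat Q-Q)^2\to0$, uniformly in $Q$. Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Under $P^*$ let $S,Y$ be uniform on $\{-1,1\}$ and $X$ uniform on $[0,1]$, all independent, and let $R=(S,X)$. Let $\cm$ be a H\"older ball of order $\gamma$ of functions of $x$ alone, and let $\tau(P)=\e_P[SY]$. All assumptions hold apart from $\gamma>1/2$. Here $\varphi_1=0$ and $g(r)=s$ is orthogonal to $\cm$, so the right side of \eqref{eq:main} is zero.

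Divide $[0,1]$ into $N$ equal cells. Place in cell $j$ a rescaled copy $\chi_j$ of a fixed smooth bump bounded by one. For $\sigma\in\{-1,1\}^N$ put $\chi_\sigma=\sum_j\sigma_j\chi_j$. Then $\int\chi_\sigma^2=c_0>0$ does not depend on $N$ or $\sigma$. For $\delta\in(0,1)$ let $v=\delta/3$, and consider the densities
\[
\{1+vs\chi_\sigma(x)\}\{1+ty\chi_\sigma(x)\},\qquad t\in\{0,t_1\},\quad t_1=1/(v\sqrt N).
\]
Their outcome mean functions are $t\chi_\sigma$. Since $t_1=o(N^{-\gamma})$, they belong to $\cp_\cm(\delta)$ for large $N$. The two values of $\tau$ are $0$ and $c_0/\sqrt N$.

For each $t$, mix the law of the sample over uniform $\sigma$. The covariates have the same law in both mixtures, and for $t=0$ the outcomes are independent fair signs. For $t=t_1\le v$, condition on all covariates and on $Y_1,\ldots,Y_{i-1}$. If the cell containing $X_i$ holds $N_i$ observations, Bayes' formula bounds the posterior mean of its sign by $4vN_i$ in absolute value. The conditional mean of $Y_i$ is then at most $4t_1vN_i$ in absolute value. By the chain rule and $\e N_i^2\le5$, the Kullback--Leibler divergence between the mixtures is at most
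\[
\sum_i16t_1^2v^2\,\e N_i^2\le80.
\]
Their overlap is therefore at least $e^{-80}/2$, by the Bretagnolle--Huber inequality. Le Cam's two-point argument bounds the normalized minimax risk below by a positive constant that does not depend on $\delta$. Hence $V_\lam>0$.\qed

\begin{thebibliography}{99}
\bibitem[Ai and Chen(2012)]{aichen} C.~Ai and X.~Chen. The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{J. Econometrics}, 170, 2012.
\bibitem[Andrews and Mikusheva(2022)]{andrews} I.~Andrews and A.~Mikusheva. Optimal decision rules for weak GMM. \emph{Econometrica}, 90, 2022.
\bibitem[Brown and Low(1996)]{brownlow} L.~D. Brown and M.~G. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.}, 24, 1996.
\bibitem[Cai and Low(2004)]{cailow} T.~T. Cai and M.~G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.}, 32, 2004.
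\bibitem[Carter(2007)]{carter} A.~V. Carter. Asymptotic approximation of nonparametric regression experiments with unknown variances. \emph{Ann. Statist.}, 35, 2007.
\bibitem[Chamberlain(1992)]{chamberlain} G.~Chamberlain. Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60, 1992.
\bibitem[Chen and Xie(2025)]{chenxie} X.~Chen and H.~Xie. On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683, 2025.
\bibitem[Efron and Morris(1971)]{efron} B.~Efron and C.~Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. \emph{J. Amer. Statist. Assoc.}, 66, 1971.
\bibitem[Graham et~al.(2024)]{graham} E.~Graham, M.~Carone, and A.~Rotnitzky. Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973, 2024.
\bibitem[Grama and Nussbaum(1998)]{grama} I.~Grama and M.~Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields}, 111, 1998.
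\bibitem[Hirshberg and Wager(2021)]{hw} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Hodges and Lehmann(1951)]{hodges} J.~L. Hodges and E.~L. Lehmann. Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symposium}, 1951.
\bibitem[Li(2024)]{li} H.~H. Li. Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941, 2024.
\bibitem[Lou et~al.(2024)]{lou} M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv preprint, 2024.
\bibitem[McLeish(1974)]{mcleish} D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2, 1974.
\bibitem[Nussbaum(1996)]{nussbaum} M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 24, 1996.
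\bibitem[Rei\ss(2008)]{reiss} M.~Rei\ss. Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.}, 36, 2008.
\bibitem[Robins et~al.(2009)]{robins} J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3, 2009.
\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[van der Vaart(1989)]{vdv} A.~van der Vaart. On the asymptotic information bound. \emph{Ann. Statist.}, 17, 1989.
\bibitem[Xu et~al.(2026)]{xu} Z.~Xu, A.~Shojaie, and D.~Witten. Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554, 2026.
\end{thebibliography}

\end{document}
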